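# Optimal rates for prediction by quantization in a mixture of smooth regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well the conditional distribution of $Y\in\mathbb R^p$ given $X\in[0,1]^d$ can be quantized with $M\ge2$ points from $n$ observations, when it is an arbitrary mixture of regression functions of smoothness $\beta$. At a fixed $x$, the minimax excess distortion is at least of order $n^{-2/(d+1)}$, even for mixtures of affine functions. On average over $X$, this curse of dimensionality disappears. As soon as $\beta\ge d/2$, the minimax exponent is at least $1/4$, and at least $1/2$ under a margin condition. We find the exact exponents for all $\beta\ge1$, $d$, $p$ and $M$. They exhibit a phase transition that has no counterpart in mean regression.

**Index Terms:** Conditional quantization, k-means, mixture of regressions, minimax rates, curse of dimensionality.

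## 1 Introduction

A regression method returns one value of the response for each value of the predictor. In a heterogeneous population, this value may be far from most responses, and a short list of values is a better prediction. Loubes and Pelletier (2016) take for this list an optimal $M$-point quantizer of the distribution of $Y$ given $X=x$. They estimate it by clustering the responses of the nearest neighbors of $x$. For a Lipschitz joint density, they bound the excess distortion at $x$ by $(\log n/n)^{1/(d+2)}$, and they note the curse of dimensionality. They also prove that the quantization points are consistent under the Hessian condition of Pollard (1982).

For $M=1$, the remedy for the curse is smoothness (Stone, 1982). For $M\ge2$, one must first decide what is smooth. In the traffic data of Loubes and Pelletier, each vehicle has its own speed profile, and the profiles cross and bunch together. This suggests assuming that the individual regression functions are smooth, while leaving their distribution free. Such a model contains mixtures of experts (Jacobs et al., 1991), nonparametric mixtures of regressions (Huang et al., 2013) and random coefficient models (Beran and Hall, 1992), when their ingredients are bounded. Its difficulty is that the conditional distortion is in general only Lipschitz in $x$, however smooth the regression functions are.

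The same prediction problem is known in machine learning as winner-takes-all learning. Delattre et al. (2025) prove the existence of optimal conditional quantizers and train networks to approximate them. Letzelter et al. (2024) and Zlatanov et al. (2026) study the optimal distortion for large $M$. Rates in $n$ are available for estimating the whole conditional distribution. Bénézet et al. (2024) and Park et al. (2026) assume Lipschitz or Hölder continuity in $x$, and Tang and Yang (2025) assume a smooth density on a smooth manifold. These rates depend on the dimension of the response, and none of them exploits the smoothness of curves that cross.

Our contributions are the following.

- We find the minimax rate at a fixed point. It suffers from the curse of dimensionality for every smoothness.
- We find the minimax rate for the prediction error averaged over $X$. It can be much faster, and it involves a new exponent.
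- We find the corresponding rates for the quantization points under a quantitative form of Pollard's condition.

Section 2 introduces the model, and section 3 states the three theorems. Examples are given in section 4 and open questions in section 5. Section 6 contains the proofs, and Appendix A two technical lemmas.

## 2 Quantization in a mixture of regressions

### 2.1 Distortion and optimal quantizers

Fix integers $d,p\ge1$ and $M\ge2$, and real numbers $\beta\ge1$ and $L\ge1$. Let $\mathcal B$ be the closed ball of radius $L$ in $\mathbb R^p$, and let $\mathcal K=\mathcal B^M$. For a distribution $P$ on $\mathcal B$ and $\mathbf c\in(\mathbb R^p)^M$, set
$$\mathcal E(\mathbf c;P)=\int\min_j\|y-c_j\|^2P(dy),\qquad \mathcal E^\star(P)=\inf_{\mathbf c}\mathcal E(\mathbf c;P),\qquad \mathcal R=\mathcal E-\mathcal E^\star .$$
Projecting $\mathbf c$ on $\mathcal K$ does not increase the distortion, so the set $\mathcal C^\star(P)$ of minimizers in $\mathcal K$ is not empty. The points of an optimal quantizer are the centroids of their cells, whence
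$$\mathcal R(\mathbf c;P)\le \operatorname{dist}(\mathbf c,\mathcal C^\star(P))^2.\tag{1}$$

We say that $P$ satisfies the *margin condition* with constant $\lambda>0$ if its optimal quantizer is unique up to relabeling and
$$\mathcal R(\mathbf c;P)\ge\lambda\operatorname{dist}(\mathbf c,\mathcal C^\star(P))^2\quad\text{for all }\mathbf c\in\mathcal K.\tag{2}$$
Uniqueness and a positive definite Hessian imply (2) for some $\lambda$. Conditions of this type give fast rates in unconditional quantization (Antos et al., 2005; Levrard, 2015).

### 2.2 The model

Let $\mathcal X=[0,1]^d$ and $k=\lceil\beta\rceil-1$. A function on $\mathcal X$ is $(\beta,L)$-Hölder if its derivatives of order at most $k$ are bounded in norm by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. Let $\Theta$ be the set of pairs $\theta=(w,g)$ of $(\beta,L)$-Hölder functions $w:\mathcal X\to[0,\infty)$ and $g:\mathcal X\to\mathbb R^p$.

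Let $\mathcal P$ be the class of distributions of $(X,Y)$ such that $X$ has a density with values in $[1/L,L]$ and the distribution of $Y$ given $X=x$ is
$$P_x=\int_\Theta w(x)\,\delta_{g(x)}\,\Pi(d\theta).\tag{3}$$
Here $\Pi$ is any probability measure on $\Theta$ with $\int w(x)\,\Pi(d\theta)=1$ for all $x$. Let $\mathcal P_\lambda$ be the subclass in which every $P_x$ satisfies the margin condition with constant $\lambda$.

When $w\equiv1$, the model says that $Y=G(X)$ for a random smooth function $G$ independent of $X$. Constant functions $g$ give all conditional densities on $\mathcal B$ that are uniformly $\beta$-Hölder in $x$, after a change of $L$.

## 3 Asymptotic analysis

We observe $n$ independent copies of $(X,Y)$. Infima below are over all estimators $\hat{\mathbf c}:\mathcal X\to\mathcal K$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for large $n$, with $C$ depending only on $(\beta,d,p,M,L,\lambda)$. We write $a\approx b$ if $a\lesssim b\lesssim a$. Upper bounds over $\mathcal P_\lambda$ hold for all $\lambda>0$. For the lower bounds we assume that $\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $(\beta,d,p,M)$. Define
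$$\alpha=\frac{\beta}{2\beta+d},\qquad \alpha_1=\frac{(d+3)\beta-d}{2d(2\beta-1)},\qquad \alpha_2=\frac{(d+1)\beta-(d-1)}{2d\beta-(d-1)} .$$

The first result concerns the error at a point.

**Theorem 1.** *For every $x_0\in\mathcal X$,*
$$\inf_{\hat{\mathbf c}}\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat{\mathbf c}(x_0);P_{x_0})\approx n^{-\alpha}+n^{-2/(d+1)},$$
$$\inf_{\hat{\mathbf c}}\sup_{\mathcal P_\lambda}\mathbb E\,\mathcal R(\hat{\mathbf c}(x_0);P_{x_0})\approx n^{-2\alpha}+n^{-2/(d+1)}.$$
*In both cases, the lower bound $n^{-2/(d+1)}$ remains valid if $w\equiv1$ and every $g$ is affine.*

Thus neither smoothness nor a margin condition lifts the curse of dimensionality at a point. The error made in predicting a new observation behaves differently.

**Theorem 2.** *We have*
$$\inf_{\hat{\mathbf c}}\sup_{\mathcal P}\mathbb E\int\mathcal R(\hat{\mathbf c}(x);P_x)\,P_X(dx)\approx n^{-\alpha}+n^{-\alpha_1}.$$

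The first term dominates if $d\le3$ or $\beta\le d/2$. If $\beta\ge d/2$, both exponents are at least $1/4$. For $d\ge4$ and large $\beta$, the second term dominates, and its exponent tends to $\frac14+\frac3{4d}$ as $\beta\to\infty$.

Under the margin condition, the rate improves and applies to the quantization points themselves.

**Theorem 3.** *We have*
$$\inf_{\hat{\mathbf c}}\sup_{\mathcal P_\lambda}\mathbb E\int\mathcal R(\hat{\mathbf c}(x);P_x)\,P_X(dx)\approx n^{-2\alpha}+n^{-\alpha_2}.$$
*The same holds with $\operatorname{dist}(\hat{\mathbf c}(x),\mathcal C^\star(P_x))^2$ in place of $\mathcal R$.*

For $\beta\le d/2$, the $M$ quantization points can therefore be estimated as accurately as a single $\beta$-smooth regression function. For $d\ge2$ and large $\beta$ they cannot, and the exponent tends to $\frac12+\frac1{2d}$. None of the exponents depends on $p$ or $M$.

## 4 Examples

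### 4.1 Two crossing lines

Let $d=p=1$, and let $Y=\pm(X-\frac12)$ with a fair random sign. The distortion of the quantizer $(-1,1)$ at $x$ is $(1-|x-\frac12|)^2$. It has a kink although both regression functions are affine. This is why the theorems do not follow by applying a higher-order smoother to the loss.

### 4.2 Ten covariates

For $d=10$, the minimax exponents are as follows. The bound of Loubes and Pelletier corresponds to the first entry.

| $\beta$ | pointwise | integrated | pointwise, margin | integrated, margin |
|---|---|---|---|---|
| 1 | 0.083 | 0.083 | 0.167 | 0.167 |
| 5 | 0.182 | 0.250 | 0.182 | 0.500 |
| 20 | 0.182 | 0.321 | 0.182 | 0.540 |
| $\to\infty$ | 0.182 | 0.325 | 0.182 | 0.550 |

## 5 Discussion

Informally, many regression functions can be made to meet near one point of a Voronoi boundary and to leave almost no trace elsewhere. This explains Theorem 1. They cannot do so with the same strength above every $x$, because each function would have to take part in too many meetings. Counting these meetings gives $\alpha_1$ and $\alpha_2$.

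We have not determined the logarithmic factors or the dependence of the constants on $M$ and $p$. Our estimators use the parameters of the model and search very large finite sets. Finding a practical procedure with the same rates remains open.

## 6 Proofs

Section 6.1 reduces quantization to the estimation of certain smooth features in relative error, and section 6.2 estimates them. Section 6.3 builds the distributions used in the lower bounds. The theorems are proved in sections 6.4 to 6.6.

Throughout, $n$ is large, $C$ and $c$ denote positive constants, and
$$\Lambda=\log n,\qquad \gamma=d/\beta,\qquad\gamma'=(d-1)/\beta,\qquad r=n^{-\alpha},\qquad q=pM.$$
Note that $r^{2+\gamma}=1/n$. An event holds *with high probability* if its complement has probability at most $n^Ce^{-\Lambda^2}$. This property is preserved by polynomially many intersections. Since the losses are bounded, it suffices to prove the upper bounds on such events.

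### 6.1 Stability of optimal quantizers

For $u\in(\mathbb R^p)^M$, let $\ell(u)=\min_j\|u_j\|^2$ and
$$\kappa(u)=\|u\|^2-\ell(u)=\max_j\sum_{i\ne j}\|u_i\|^2 .$$
The function $\kappa$ is convex. Let $Z$ be standard normal in $\mathbb R^q$, and write $f^s(u)=\mathbb Ef(u+sZ)$. Then $s\mapsto\kappa^s(u)$ is convex and even, hence nondecreasing on $[0,\infty)$. Since $\ell^s=\|u\|^2+qs^2-\kappa^s$, the smoothed distortion $\mathcal E^s(\mathbf c;P)=\mathbb E\,\mathcal E(\mathbf c+sZ;P)$ satisfies
$$\mathcal E^\star(P)\le\mathcal E^s(\mathbf c;P)\le\mathcal E(\mathbf c;P)+qs^2.\tag{4}$$

Write $\mathbf c-y=(c_1-y,\dots,c_M-y)$, and define
$$\psi_1=1+\ell^1,\qquad \psi_s=s+\frac{\kappa^{2s}-\kappa^s}{s}\quad(0<s\le\tfrac12),\qquad m_s(\mathbf c;P)=\int\psi_s(\mathbf c-y)P(dy).$$
For small $s$, $m_s$ is a weighted mass of the points within about $s$ of the Voronoi boundaries. A *scale* is a number $2^{-j}\in[r,1]$ with $j$ an integer. For each scale $\sigma$, summing over scales gives
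$$\mathcal E^\sigma(\mathbf c;P)=\sum_{s\ge\sigma}s\,m_s(\mathbf c;P)+\text{a term independent of }\mathbf c\text{ and }P.\tag{5}$$

**Lemma 1.** *Let $s\in[1/n,1/2]\cup\{1\}$, $\|u\|\le2L\sqrt M$ and $\mathbf c\in\mathcal K$.*

*(a) We have $s\le\psi_s(u)\le C$. The function $\psi_s$ is entire, and for each fixed $K$, $|\psi_s(u+z)|\le C_K\psi_s(u)$ whenever $z\in\mathbb C^q$ and $\|z\|\le Ks/\Lambda$.*

*(b) $m_s(\mathbf c;P)\le Cs+\mathcal R(\mathbf c;P)/s$.*

*(c) $\mathcal E(\mathbf c;P)\le\mathcal E^s(\mathbf c;P)+Cs\,m_s(\mathbf c;P)$.*

*(d) $\psi_s(u)$ is nondecreasing in $s\in(0,1/2]$.*

*Proof.* We have $\psi_s=f^s$, where $f=s+(\kappa^{\sqrt3s}-\kappa)/s$ if $s\le1/2$, and $f=1+\ell$ if $s=1$. In both cases $s\le f\le C(1+\|\cdot\|^2)$, and
$$\psi_s(u+z)=\mathbb E\Big[f(u+sZ)\exp\Big(\frac{z\cdot Z}{s}-\frac{z\cdot z}{2s^2}\Big)\Big].$$
The event $\|Z\|\le\Lambda$ contributes at most $C_K\psi_s(u)$. Its complement contributes at most $C_K/n\le C_K\psi_s(u)$. This proves (a).

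Parts (b) and (c) are trivial for $s=1$. For $s\le1/2$, the lower bound in (4) gives
$$\int(\kappa^{2s}-\kappa^s)(\mathbf c-y)P(dy)\le\int(\kappa^{2s}-\kappa)(\mathbf c-y)P(dy)=\mathcal E-\mathcal E^{2s}+4qs^2\le\mathcal R+4qs^2,$$
which is (b). Convexity in $s$ gives (d). It also gives $\ell-\ell^s\le\kappa^s-\kappa\le\kappa^{2s}-\kappa^s$, hence (c). □

At scale $\sigma$, put $\tau=\sigma/\Lambda$. The *features* indexed by $\mathbf c\in\mathcal K$ are the functions
$$\phi(y)=(\psi_\sigma+a_0\tau\,\partial_k\psi_\sigma)(\mathbf c-y),\qquad k=0,\dots,q,$$
with the convention $\partial_0=0$. By Lemma 1(a) and Cauchy's estimates, we may fix $a_0>0$ so that $\phi(y)$ is within a factor 2 of $\psi_\sigma(\mathbf c-y)$ on $\mathcal B$. In particular $\sigma/2\le\phi\le C$. The same estimates give, for $y\in\mathcal B$ and $w\ge0$,
$$|\phi(y+z)|\le C\phi(y)\quad\text{for complex }z\text{ with }\|z\|=O(\tau),\tag{6}$$
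$$|w'\phi(y')-w\phi(y)|\le Ct\,(w\phi(y)+\sigma)\quad\text{if }|w'-w|+\|y'-y\|\le t\tau,\ t=O(1).\tag{7}$$
Write $P\phi=\int\phi\,dP$. Then $\log P\phi$ is $C/\tau$-Lipschitz in $\mathbf c$. By (3) and (7), $\log P_x\phi$ is also $C/\tau$-Lipschitz in $x$.

We measure relative errors by
$$\rho(a,b)=\frac{|a-b|}{a+b}=\tanh\frac{|\log a-\log b|}2,$$
which is a metric on $(0,\infty)$ bounded by 1.

**Lemma 2.** *Let $P$ and $Q$ be distributions on $\mathcal B$. Let $\mathbf c\in\mathcal C^\star(Q)$, and let $\mathbf c^\star$ be a point of $\mathcal C^\star(P)$ nearest to $\mathbf c$. Let $\delta_\sigma$ be the supremum of $\rho(P\phi,Q\phi)$ over the features at scale $\sigma$ indexed by the segment $[\mathbf c^\star,\mathbf c]$. Then*
$$\mathcal R(\mathbf c;P)\le C\Big(r^2+\sum_\sigma\sigma^2\delta_\sigma\Big).\tag{8}$$
*If $P$ satisfies the margin condition, then*
$$\|\mathbf c-\mathbf c^\star\|\le C\Lambda\Big(r+\sum_\sigma\sigma\delta_\sigma\Big).\tag{9}$$

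*Proof.* Both bounds are trivial if $\delta_1>1/2$. Otherwise, let $\sigma_0$ be the smallest scale such that $\delta_s\le1/2$ for all $s\ge\sigma_0$. Either $\sigma_0<2r$ or $\delta_{\sigma_0/2}>1/2$, so
$$\sigma_0^j\le C\Big(r^j+\sum_\sigma\sigma^j\delta_\sigma\Big),\qquad j=1,2.\tag{10}$$
At a scale $s\ge\sigma_0$, the features under consideration satisfy
$$|P\phi-Q\phi|\le4\delta_s\min(P\phi,Q\phi).\tag{11}$$
Let $u_s=m_s(\cdot\,;P)-m_s(\cdot\,;Q)$. By (4), $\mathcal E^\sigma(\mathbf c;Q)\le\mathcal E^\sigma(\mathbf c^\star;Q)+q\sigma^2$ and $\mathcal E^\sigma(\mathbf c^\star;P)\le\mathcal E^\star(P)+q\sigma^2$. Hence (5) gives
$$\mathcal E^\sigma(\mathbf c;P)-\mathcal E^\star(P)\le2q\sigma^2+\sum_{s\ge\sigma}s\,[u_s(\mathbf c)-u_s(\mathbf c^\star)].\tag{12}$$

By Lemma 1(b), $m_s(\mathbf c;Q)\le Cs$ and $m_s(\mathbf c^\star;P)\le Cs$. For $s\ge\sigma_0$, (11) then bounds $|u_s(\mathbf c)|$ and $|u_s(\mathbf c^\star)|$ by $Cs\delta_s$. It also gives $m_{\sigma_0}(\mathbf c;P)\le C\sigma_0$. Now (8) follows from (12) at $\sigma_0$, Lemma 1(c) and (10).

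For (9), let $D=\|\mathbf c-\mathbf c^\star\|$. Applying (2) to the projection of $\mathbf c+\sigma Z$ on $\mathcal K$ shows that the left side of (12) is at least $\lambda(D^2/2-q\sigma^2)$. Fix $\varepsilon>0$ with $(2+\lambda)q\varepsilon^2\le\lambda/4$ and $\varepsilon\operatorname{diam}\mathcal K\le1$. If $\varepsilon D<\sigma_0$, we conclude by (10).

Otherwise, take the scale $\sigma\in(\varepsilon D/2,\varepsilon D]$, which is at least $\sigma_0$. For $s\ge\sigma$, (1) and Lemma 1(b) give $m_s(\cdot\,;P)\le Cs$ on the segment. So (11) gives $|P\phi-Q\phi|\le Cs\delta_s$ there. Subtracting the feature with $k=0$ from the others yields $\|\nabla u_s\|\le C\Lambda\delta_s$. Then (12) becomes $\lambda D^2/4\le C\Lambda D\sum_ss\delta_s$. □

### 6.2 Estimation of the features

Let $\mathcal G$ be an $n^{-3}$-net of $\mathcal K$ of polynomial size, and let $\Phi_\sigma$ be the set of features at scale $\sigma$ indexed by $\mathcal G$. Rounding an index to $\mathcal G$ changes $\log P\phi$ by at most $1/n$. Write $m(x,\phi)=P_x\phi$. For an estimator $\hat m$ defined on a set $\Phi\subset\Phi_\sigma$, let
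$$E_\sigma(x)=\max_{\phi\in\Phi}\rho\big(\hat m(x,\phi),m(x,\phi)\big).$$
We give two estimators, both selected by Lemma 4 of the Appendix. The first is local.

**Proposition 1.** *There is an estimator on $\Phi_\sigma$ such that, with high probability,*
$$\sigma\sup_xE_\sigma(x)\lesssim r+(n\sigma^{d-1})^{-1/2}.$$

*Proof.* We may assume that $r/\sigma$ is below a small constant, since $E_\sigma\le1$. Partition $\mathcal X$ into cubes whose side $h$ is between one half of and one times $\min(\sigma,r^{1/\beta})/\Lambda$. Fix a cube $I$ with center $x_I$, and a feature $\phi$. On $I$, $m(x,\phi)$ is within a constant factor of $m(x_I,\phi)$.

Replace $w$ and $g$ in (3) by their Taylor polynomials at $x_I$. By (7), this changes $m$ on $I$ by a relative amount at most $Ch^\beta/\tau\le Cr/\sigma$. The resulting function of $x$ is entire. By (6), it is bounded by $Cm(x_I,\phi)$ at the points $x_I+\zeta(x-x_I)$ with $x\in I$, $\zeta\in\mathbb C$ and $|\zeta|\le2$. Its homogeneous term of degree $j$ is thus at most $C2^{-j}m(x_I,\phi)$ on $I$. Truncation at degree $R=\lceil\log_2n\rceil$ gives a polynomial $a$ with $|a-m|\le C(r/\sigma)m$ on $I$.

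This polynomial satisfies $\sigma/4\le a\le C$ and $\max_Ia\le C\min_Ia$. The polynomials of degree at most $R$ with these two properties contain a uniform $1/n$-net $\mathcal A$ with $\log|\mathcal A|\lesssim1$. Let $a^\star\in\mathcal A$ be nearest to $a$, and select $\hat a$ by Lemma 4.

Expansion in Legendre polynomials shows that $\sup_If^2\le(R+1)^{2d}|I|^{-1}\int_If^2$ for $f$ of degree at most $R$. Apply this to $\hat a-a^\star$, and use that $\hat a+a^\star$ varies on $I$ by a bounded factor. We obtain
$$\sup_I\rho(\hat a,m)^2\lesssim\frac{r^2}{\sigma^2}+\frac1{n\sigma h^d}\lesssim\frac{r^2}{\sigma^2}+\frac1{n\sigma^{d+1}} .$$
A union bound over $I$ and $\phi$ completes the proof. □

The second estimator works on cubes of side about $\sigma^{1/\beta}$, inside which $m$ may oscillate many times. It combines Maurey's sampling argument (Pisier, 1981; Barron, 1993) with a telescoping sum, as in entropy bounds for convex hulls (Carl et al., 1999) and multilevel Monte Carlo (Giles, 2008).

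**Proposition 2.** *Let $I\subset\mathcal X$ be a cube of side $h\in[\sigma^{1/\beta}/2,\sigma^{1/\beta}]$, let $\Phi\subset\Phi_\sigma$, and let $\sigma\le\mu\le C$. Define*
$$F_\theta(x,\phi)=w(x)\phi(g(x)),\qquad\bar F(\theta)=\sigma+\sup_{I\times\Phi}F_\theta .$$
*There is an estimator on $\Phi$ such that, if $\int\bar F\,d\Pi\le\mu$, then with high probability*
$$\Big(\frac1{P_X(I)}\int_I\sigma^2E_\sigma^2\,dP_X\Big)^{1/2}\lesssim r+\Big(\frac{\mu\sigma^{2-\gamma}}n\Big)^{1/4}.$$

*Proof.* Denote the right side by $\sigma A$. We may assume that $\Lambda A$ is below a small constant. Let $J$ be the integer with $A\le2^{-J}<2A$.

For $0\le i\le J$, let $\Theta_i\subset\Theta$ be a $\tau2^{-i}$-net for the uniform norm on $I$. Rounding the coefficients of piecewise Taylor polynomials shows that we can take
$$\log|\Theta_i|\lesssim1+h^d(\tau2^{-i})^{-\gamma}\lesssim2^{i\gamma}.$$
Let $\pi_i\theta$ be a point of $\Theta_i$ nearest to $\theta$. Set $\Delta_0=F_{\pi_0\theta}$, and $\Delta_i=F_{\pi_i\theta}-F_{\pi_{i-1}\theta}$ for $i\ge1$. By (7), and since $m\ge\sigma/2$,
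$$|\Delta_i|\le C2^{-i}(F_\theta+\sigma),\qquad\Big|m-\sum_{i=0}^J\int\Delta_i\,d\Pi\Big|\le CAm .$$

Let $\mu_0=\int\bar F\,d\Pi$, and draw $\theta$ from $\bar F\,d\Pi/\mu_0$. The variable $\mu_0\Delta_i/\bar F$ has mean $\int\Delta_i\,d\Pi$. It is bounded by $C2^{-i}\mu$, and its second moment is at most $C4^{-i}\mu m$. Average
$$N_i=\big\lceil\Lambda4^{-i}\mu/(\sigma A^2)\big\rceil$$
independent copies of it. Apply Bernstein's inequality, with a union bound over $i$, over $\phi$ and over an $n^{-3}$-grid of $I$. There is a realization in which every average differs from its mean by at most
$$C2^{-i}\Big(\sqrt{\mu m\Lambda/N_i}+\mu\Lambda/N_i\Big)\le C\big(A\sqrt{\sigma m}+2^iA^2\sigma\big)\le CAm .$$
Round the weights $\mu_0/\bar F$ to multiples of $n^{-3}$ in $[0,n]$, sum the averages over $i$, and evaluate at the grid point nearest to $x$. This gives a function $a^\star$ with $|a^\star-m|\le C\Lambda Am$ on $I\times\Phi$.

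This function is specified by listing, for each $i$, $N_i$ triples made of a rounded weight, an element of $\Theta_i$ and an element of $\Theta_{i-1}$. The last entry is omitted when $i=0$. Let $\mathcal A$ be the set of all functions specified in this way, truncated below at $\sigma/4$. It does not depend on $\Pi$, and
$$\log|\mathcal A|\lesssim\sum_iN_i2^{i\gamma}\lesssim\frac\mu\sigma\max(A^{-2},A^{-\gamma}).$$
Since $P_X(I)\ge c\sigma^\gamma$, Lemma 4 gives
$$\frac1{P_X(I)}\int_IE_\sigma^2\,dP_X\lesssim A^2+\frac{\mu}{n\sigma^{2+\gamma}}\max(A^{-2},A^{-\gamma}).$$
By the definition of $A$, the quantity $\mu/(n\sigma^{2+\gamma})=\mu(r/\sigma)^{2+\gamma}$ is at most $A^4$ and at most $CA^{2+\gamma}$. The right side is therefore at most $CA^2$. □

### 6.3 Least favorable distributions

In this section $X$ is uniform, $w\equiv1$, and $Y$ lies on the first coordinate axis, identified with $\mathbb R$. It suffices to treat one large radius $L=L_0(\beta,d,p,M)$, because rescaling $Y$ gives any other radius and preserves $\lambda$.

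Projecting a quantizer on the axis does not increase its distortion. For $c_1\le\dots\le c_M$ on the axis, and a smooth compactly supported $f$ with zero integral, integration by parts gives
$$\int\min_j(z-c_j)^2f''(z)\,dz=-2\sum_{j<M}(c_{j+1}-c_j)\,f\Big(\frac{c_j+c_{j+1}}2\Big).\tag{13}$$

**The perturbations.** Let $\Omega$ be the $(d+1)$-th derivative of a smooth function supported in $[-1,1]$, with $\Omega'(0)=1$. Let $\chi$ be smooth, equal to 1 on $[-1,1]^d$, and supported in $[-2,2]^d$. Let $A,\sigma,h\in(0,1]$. Let $V$ be a symmetric random vector in $\mathbb R^d$ of one of two types:

- $V=0$. We then set $\eta=h$.
- $V$ has a fixed smooth density supported in $\{1/8\le\sqrt d\,\|v\|\le1/4\}$. We then require $\sigma\le h$ and set $\eta=\sigma$.

Let $K\ge4$ be a constant. Let the $x_k$ be some or all of the points of $(x_0+K\eta\mathbb Z^d)\cap\mathcal X$. Given heights $|z_k|\le1/2$ and signs $\xi_k=\pm1$, define
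$$W_v(x,z)=A\sigma^2\sum_k\xi_k\,\chi\Big(\frac{x-x_k}h\Big)\,\Omega\Big(\frac{z-z_k+v\cdot x_k}\sigma\Big),$$
$$U(x,z)=\mathbb E\,W_V(x,z-V\cdot x)=\sum_k\xi_kU_k(x,z).$$
For $0\le i\le2$, we have
$$|\partial_z^iU_k(x,z)|\le CA\sigma^{2-i}(1+\|x-x_k\|/\eta)^{-d-1}.\tag{14}$$
This is clear if $V=0$. Otherwise, integrate by parts $d+1$ times in $v$ along the direction of $x-x_k$. Moreover, $U_k(x,\cdot)$ has zero integral, and it is supported in a subinterval of $[-2,2]$ of length at most $C\sigma(1+\|x-x_k\|/\eta)$. Consequently,
$$|\partial_z^2U|\le CA,\qquad\iint(\partial_z^2U_k)^2\,dx\,dz\le CA^2\sigma\eta^d.\tag{15}$$
Call $\{x\in\mathcal X:\|x-x_k\|\le\eta/K\}$ the $k$-th *core*. On it, for $i=0,1$,
$$\Big|\partial_z^i\Big[U_k-A\sigma^2\Omega\Big(\frac{z-z_k}\sigma\Big)\Big]\Big|+\sum_{l\ne k}|\partial_z^iU_l|\le\frac{CA\sigma^{2-i}}K.\tag{16}$$

Let $S$ be uniform on $[-3,3]$ and independent of $V$. The distribution $\nu_x$ of $S+V\cdot x$ is symmetric and supported in $[-4,4]$. Its density is at most $1/6$, with equality on $[-2,2]$. For $A$ small enough that $|\partial_z^2U|\le1/2$, define the probability measure
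$$\nu_x^\xi=\nu_x+\tfrac16\,\partial_z^2U(x,z)\,dz .$$

**Lemma 3.** *Let $K$ be a large enough constant, and let $A$ be below a small enough constant. There are two families of the form $P_x^\xi=\varpi\nu^\xi_x+(1-\varpi)Q_x$, where $\varpi>0$ is a constant and $Q_x$ is the distribution at $x$ of a random polynomial of degree at most two with bounded coefficients. If $x$ is in the $k$-th core and $\xi,\xi'$ differ only in coordinate $k$, then for every $\mathbf c$,*
$$\mathcal R(\mathbf c;P_x^\xi)+\mathcal R(\mathbf c;P_x^{\xi'})\ge\begin{cases}cA\sigma^2&\text{in the first (flat) family,}\\ cA^2\sigma^2&\text{in the second (regular) family, if all }z_l=0.\end{cases}$$
*In the regular family, $Q_x$ does not depend on $x$, and every $P_x^\xi$ satisfies the margin condition with a constant $\lambda_0$.*

*Proof.* Write $\mathcal E_\pm$ for the two distortions according to the sign of $\xi_k$, and $\mathcal E_0$ for the distortion when $U=0$.

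*Flat family.* Let $H(t)=\sqrt{1+t^2}$, and let $T$ be the distribution with density $H''/2$. It is a rescaled Student distribution with two degrees of freedom (see Jones, 2002), and $\int|y-t|\,T(dy)=H(t)$.

Fix $\varpi_0>0$ with $\varpi_0\nu_x\le T/2$. In the measure $T-\varpi_0\nu_x$, move the mass of each of $(2,\infty)$ and $(-\infty,-2)$ to its barycenter. Then add $\varpi_0\nu_x$ back, and call the result $T_x$. The restriction of $T-\varpi_0\nu_x$ to $[-2,2]$ does not depend on $x$. The two moved masses are constant, and their barycenters are quadratic polynomials in $x$, because
$$\nu_x(2,\infty)=\frac16,\qquad\int_2^\infty y\,\nu_x(dy)=\frac{5+\mathbb E(V\cdot x)^2}{12}.$$

The distribution $T_x$ is centered and has bounded support. By Jensen's inequality, $Y\sim T_x$ satisfies $\mathbb E|Y-t|\le H(t)$, with equality for $|t|\le2$. The distortion of the pair $t\pm s$ is
$$\mathbb EY^2+t^2-2s\,\mathbb E|Y-t|+s^2\ge\mathbb EY^2-1,$$
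with equality if $|t|\le2$ and $s=H(t)$.

Take as unperturbed distribution $(T_x+\sum_{j=1}^{M-2}\delta_{jD})/(M-1)$, so that $\varpi=\varpi_0/(M-1)$. Its optimal distortion is bounded independently of $D$. An optimal quantizer thus has a point within a bounded distance of each $jD$, and one within a bounded distance of 0. For a large constant $D$, at most two points can then serve $T_x$. Hence all the quantizers
$$\mathbf c(t)=(t-H(t),\,t+H(t),\,D,\dots,(M-2)D),\qquad|t|\le2,$$
minimize $\mathcal E_0$.

The function $\Omega$ takes both signs. Choose $t$ where $\Omega((t-z_k)/\sigma)$ is largest or smallest. By (13) and (16), both $\min\mathcal E_+$ and $\min\mathcal E_-$ are at most $\min\mathcal E_0-(c-C/K)A\sigma^2$. The same two formulas give $\mathcal E_++\mathcal E_-\ge2\min\mathcal E_0-CA\sigma^2/K$. The claim follows for large $K$.

*Regular family.* Let $Q_x$ be uniform on the points of $\mathbf a=(-10,10,30,\dots,20M-30)$. Consider $\varpi\nu+(1-\varpi)Q_x$, where $\nu$ is any distribution on $[-4,4]$ with density at most 1. On the ball $\|\mathbf c-\mathbf a\|\le1$ of $(\mathbb R^p)^M$, its distortion is
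$$(1-\varpi)\|\mathbf c-\mathbf a\|^2/M+\varpi\,\mathcal E(\mathbf c;\nu).$$
There, the boundary between the first two cells meets the axis at a point that depends smoothly on $\mathbf c$, so $\mathcal E(\cdot\,;\nu)$ has a $C$-Lipschitz gradient. For small $\varpi$, the distortion is thus strongly convex on the ball. It is at most $100\varpi$ at $\mathbf a$, and at least $(1-\varpi)/M$ outside the open ball and its relabelings. This proves the margin condition. By symmetry, the minimizer of $\mathcal E_0$ in the ball has $c_1+c_2=0$.

Let $\bar{\mathbf c}$ minimize $\bar{\mathcal E}=(\mathcal E_++\mathcal E_-)/2$ in the ball. By (13) and (16), the gradient of $\bar{\mathcal E}-\mathcal E_0$ along the axis is at most $CA\sigma$. Strong convexity gives $|\bar c_1+\bar c_2|\le CA\sigma$. Also,
$$\mathcal E_\pm(\mathbf c)=\bar{\mathcal E}(\mathbf c)\mp\frac\varpi3(c_2-c_1)\,U_k\Big(x,\frac{c_1+c_2}2\Big),$$
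and (16) gives $\partial_zU_k\ge A\sigma/2$ for $|z|\le c\sigma$. Shift $\bar c_1$ and $\bar c_2$ by $s=\varpi A\sigma$ in $\mathcal E_+$, and by $-s$ in $\mathcal E_-$. Using (1) and $\bar c_2-\bar c_1\ge18$, we obtain for small $A$
$$\min\mathcal E_++\min\mathcal E_-\le2\min\bar{\mathcal E}+4s^2-6\varpi sA\sigma=2\min\bar{\mathcal E}-2s^2 .$$
Since $\mathcal E_++\mathcal E_-\ge2\min\bar{\mathcal E}$ everywhere, the claim follows. □

**From separation to risk.** We use Assouad's argument. Suppose that
$$nA^2\sigma\eta^d\le1.\tag{17}$$
The density of $P_x^\xi$ is at least $\varpi/12$ on $[-2,2]$. By (15), changing one sign gives two sample distributions with Kullback divergence at most $C$. Their pointwise minimum then has mass at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). So, on average over independent fair signs, every estimator satisfies at every $x$ in a core
$$\mathbb E\,\mathcal R(\hat{\mathbf c}(x);P_x^\xi)\ge cA\sigma^2\ \text{ (flat family)},\qquad \mathbb E\,\mathcal R(\hat{\mathbf c}(x);P_x^\xi)\ge cA^2\sigma^2\ \text{ (regular family)}.\tag{18}$$
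If all lattice points are used, the cores cover a fixed fraction of $\mathcal X$, and (18) also bounds the integrated risk. The distribution indexed by $\xi$ belongs to $\mathcal P$ whenever condition (21) of Lemma 5 holds.

As a first application, take $V=0$, $\sigma=1$, $h=r^{1/\beta}$, $A=cr$, all lattice points, and $z_k=0$. Then (17) holds, and (21) holds for all signs. This proves the lower bounds $n^{-\alpha}$ over $\mathcal P$ and $n^{-2\alpha}$ over $\mathcal P_\lambda$, for both the pointwise and the integrated risk.

### 6.4 Proof of Theorem 1

*Upper bounds.* Given estimators $\hat m_\sigma$ of the features and $j\in\{1,2\}$, choose a distribution $Q$ on $\mathcal B$ that minimizes, within $1/n$, the criterion
$$D_j(Q,x)=\sum_\sigma\sigma^j\max_\phi\rho\big(Q\phi,\hat m_\sigma(x,\phi)\big).$$
Let $\hat{\mathbf c}(x)$ be an optimal quantizer of $Q$. Searching a fixed countable weakly dense set of distributions makes this choice measurable. Comparing $Q$ with $P_x$, the triangle inequality gives $\sum\sigma^j\delta_\sigma\le2\sum\sigma^jE_\sigma(x)+C/n$ in Lemma 2. Hence
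$$\mathcal R(\hat{\mathbf c}(x);P_x)\lesssim r^2+\sum_\sigma\sigma^2E_\sigma(x)\qquad(j=2),\tag{19}$$
$$\operatorname{dist}(\hat{\mathbf c}(x),\mathcal C^\star(P_x))\lesssim r+\sum_\sigma\sigma E_\sigma(x)\qquad(j=1,\text{ over }\mathcal P_\lambda).\tag{20}$$

Use Proposition 1 at each of the $O(\Lambda)$ scales. Since also $E_\sigma\le1$, we have uniformly in $x$
$$\sigma E_\sigma\lesssim r+\min\{\sigma,\ \sigma^{(1-d)/2}n^{-1/2}\}\le r+n^{-1/(d+1)},$$
$$\sigma^2E_\sigma\lesssim r+\min\{\sigma^2,\ \sigma^{(3-d)/2}n^{-1/2}\}\le2r+n^{-2/(d+1)}.$$
The upper bounds follow from (19), (20) and (1).

*Lower bounds.* Only the term $n^{-2/(d+1)}$ remains. Take the regular family with $V\ne0$ and the single center $x_0$, at height 0. Set $h=1$ and $\sigma=n^{-1/(d+1)}$, and let $A$ be a small constant. Then (17) and (21) hold, and (18) gives the bound. Here $W_v$ does not depend on $x\in\mathcal X$, so the functions given by Lemma 5 are affine. □

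### 6.5 Proof of Theorem 2

*Upper bound.* At each scale, use whichever of Propositions 1 and 2 has the smaller bound. Proposition 2 is applied on each cube of a partition of $\mathcal X$, with $\Phi=\Phi_\sigma$ and $\mu=C$. By the Cauchy–Schwarz inequality,
$$\int\sigma^2E_\sigma\,dP_X\lesssim r+\min\{\sigma^{(3-d)/2}n^{-1/2},\ \sigma^{(6-\gamma)/4}n^{-1/4}\}.$$
If $d\le3$, the first term of the minimum is at most $r$. If $\gamma\ge2$, so is the second, because $r\le\sigma\le1$. Otherwise, the first term decreases in $\sigma$ and the second increases. They meet at $\sigma=n^{-1/(2d-\gamma)}$, where both equal $\sigma^{(d+3-\gamma)/2}=n^{-\alpha_1}$. We conclude by (19).

*Lower bound.* If $d-\gamma\le1$, then $\alpha_1\ge3/(2\gamma+4)>\alpha$, and there is nothing more to prove. Otherwise, take the flat family with $V\ne0$, all lattice points, and
$$\sigma=n^{-1/(2d-\gamma)},\qquad h=\sigma^{1/\beta},\qquad N=\sigma(h/\sigma)^d,\qquad A=\frac1{\Lambda\sqrt N}.$$
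Then $N$ is a positive power of $n$, (17) holds, and $A\sigma^2=n^{-\alpha_1}/\Lambda$.

We check (21) for most signs. The derivatives in (21) are Lipschitz in $(v,x,z)$ with constants polynomial in $n$. It is therefore enough to bound them on a sufficiently fine grid of polynomial size.

Draw the heights $z_k$ independently and uniformly in $[-1/2,1/2]$. At a grid point, at most $C(h/\sigma)^d$ terms of $W_v$ survive the cutoff $\chi$. Each of them survives the factor $\Omega$ with probability at most $2\sigma$. By Bernstein's inequality, we can fix heights for which at most $CN$ terms survive at every grid point.

Now draw the signs. By Bernstein's inequality again, with probability at least $1-n^{-2}$, the derivative bounds in (21) hold with $\bar A=CA\sqrt{N\Lambda}\le1/2$. The other signs contribute at most $Cn^{-2}$ to the average risk in (18). The minimax risk is thus at least $cn^{-\alpha_1}/\Lambda-Cn^{-2}$, and $\alpha_1<1$ here. □

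### 6.6 Proof of Theorem 3

By (1) and (2), the two losses are equivalent.

*Upper bound.* We first locate the optimal quantizer roughly, which allows a smaller $\mu$ in Proposition 2.

Form $D_1$ with the estimators of Proposition 1, and let
$$\mathcal Q(x)=\{Q:D_1(Q,x)<\Lambda^{C_1}r^{1/\beta}\}.$$
We have $r+n^{-1/(d+1)}\le2r^{1/\beta}$. By section 6.4, for a large constant $C_1$, with high probability $P_x\in\mathcal Q(x)$ for all $x$. On this event, (9) gives

(i) every optimal quantizer of every $Q\in\mathcal Q(x)$ is at distance $\lesssim r^{1/\beta}$ from $\mathcal C^\star(P_x)$.

Since $\log P_x\phi$ is $C/\tau$-Lipschitz in $x$, (9) also gives

(ii) every point of $\mathcal C^\star(P_x)$ is at distance $\lesssim r+\|x-x'\|$ from $\mathcal C^\star(P_{x'})$.

Fix a scale $\sigma$ and a cube $I$ as in Proposition 2, with center $x_I$. Let $R_\sigma=\Lambda^{C_2}\sigma^{1/\beta}$ for a large constant $C_2$. For $\mathbf b\in\mathcal G$, let $\Phi(\mathbf b)\subset\Phi_\sigma$ consist of the features whose index is within $R_\sigma$ of a relabeling of $\mathbf b$.

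Suppose that $\mathbf b$ is within $R_\sigma$ of some $\mathbf c^\star\in\mathcal C^\star(P_{x_I})$, and put $s=\Lambda R_\sigma$. If $s\le1/2$, then Lemma 1(d), Lemma 1(a) and the invariance of $\psi_s$ under relabeling give
$$\phi(g(x))\le C\psi_s(\mathbf c^\star-g(x_I))\qquad\text{for }x\in I,\ \phi\in\Phi(\mathbf b).$$
Moreover, $w(x)\le w(x_I)+C\sigma^{1/\beta}$. By Lemma 1(b),
$$\int\bar F\,d\Pi\le C\,m_s(\mathbf c^\star;P_{x_I})+C\sigma^{1/\beta}\le Cs .$$
The bound $Cs$ is trivial if $s>1/2$. So Proposition 2 applies to $\Phi(\mathbf b)$ with $\mu=C\min(s,1)\lesssim\sigma^{1/\beta}$. With high probability, its conclusion holds simultaneously for all scales, all cubes of the corresponding partitions, and all such $\mathbf b$.

We may therefore choose $\mathbf b$ from the data. Take an optimal quantizer of a member of $\mathcal Q(x_I)$ and round it to $\mathcal G$. By (i), this choice is admissible. At each scale, use the better of this estimator and that of Proposition 1. Form the criterion $D_1$ with these estimators and feature sets, and minimize it over $Q\in\mathcal Q(x)$. If a required choice is impossible, output any quantizer.

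By (i), (ii) and uniqueness up to relabeling, the segment in Lemma 2 lies within $R_\sigma/2$ of a relabeling of $\mathbf b$. All the features needed in that lemma are thus included, up to rounding, and (20) still holds. Now
$$\Big(\int\sigma^2E_\sigma^2\,dP_X\Big)^{1/2}\lesssim r+\min\{\sigma^{(1-d)/2}n^{-1/2},\ \sigma^{(2-\gamma')/4}n^{-1/4}\}.$$
If $\gamma'\ge2$, the second term of the minimum is at most $r$. Otherwise, the minimum is at most its value at the crossing point $\sigma=n^{-1/(2d-\gamma')}$, which is $\sigma^{(d+1-\gamma')/2}=n^{-\alpha_2/2}$. Squaring (20) and integrating gives the upper bound.

*Lower bound.* Take the regular family with $V\ne0$, all lattice points, $z_k=0$, and
$$\sigma=n^{-1/(2d-\gamma')},\qquad h=\sigma^{1/\beta},\qquad N=(h/\sigma)^{d-1},\qquad A=\frac1{\Lambda\sqrt N}.$$
Then (17) holds, and $A^2\sigma^2=n^{-\alpha_2}/\Lambda^2$.

The $k$-th term of $W_v(x,z)$ survives only if $\|x_k-x\|\le Ch$ and $|z+v\cdot x_k|\le\sigma$. Since $\|v\|$ is bounded below, the second condition confines $x_k$ to a slab of width $C\sigma$. So at most $CN$ terms survive. As in section 6.5, (21) holds for all but a fraction $n^{-2}$ of the signs. Since $\alpha_2\le1$, (18) gives the lower bound $cn^{-\alpha_2}/\Lambda^2$. □

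## A Technical Lemmas

We use Bernstein's inequality in the following form. Consider $N$ independent variables bounded by $b$ in absolute value, with second moments at most $v$. With probability at least $1-e^{-t}$, their average exceeds its mean by at most $\sqrt{2vt/N}+bt/N$.

The first lemma adapts estimation by pairwise tests (Birgé, 2006; Baraud et al., 2017) to our relative error.

**Lemma 4.** *Let $I$ be a cube, let $\Phi\subset\Phi_\sigma$, and let $\mathcal A$ be a finite set of measurable functions $I\times\Phi\to[\sigma/4,\infty)$. There is a data-dependent choice $\hat a\in\mathcal A$ with the following property. If some $a^\star\in\mathcal A$ satisfies $|a^\star-m|\le\varepsilon m$ with $\varepsilon\le1/2$, then with probability at least $1-e^{-\Lambda^2}$,*
$$\int_I\max_\phi\rho(\hat a,a^\star)^2\,dP_X\le C\Big(\varepsilon^2P_X(I)+\frac{\log|\mathcal A|+\Lambda^2}{n\sigma}\Big).$$
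*The same bound holds with $m$ in place of $a^\star$.*

*Proof.* For $a,b\in\mathcal A$, let $\phi_x$ be the first feature maximizing $\rho(a(x,\phi),b(x,\phi))$, and let $u(x)$ be the maximum. Evaluating $a$ and $b$ at $(x,\phi_x)$, set
$$t_{ab}(x,y)=\mathbf 1_I(x)\,\frac{b-a}{a+b}\Big(\frac{\phi_x(y)}{a+b}-\frac12\Big),\qquad T_n(a,b)=\frac1n\sum_it_{ab}(X_i,Y_i).$$
Then $T_n(a,b)=-T_n(b,a)$ and $|t_{ab}|\le C/\sigma$. Let $\hat a$ minimize $\max_bT_n(a,b)$.

Take $a=a^\star$, so that $m\le2a$. Given $X=x\in I$, the mean of $t_{ab}$ is
$$\frac{b-a}{a+b}\cdot\frac{m-a}{a+b}-\frac{u^2}2\le2\varepsilon u-\frac{u^2}2\le4\varepsilon^2-\frac{u^2}4 .$$
Its second moment is at most $u^2(Cm/a^2+1/4)\le Cu^2/\sigma$. By Bernstein's inequality and a union bound, with the stated probability,
$$T_n(a^\star,b)\le B-\frac18\int_Iu^2\,dP_X\quad\text{for all }b,\qquad B=4\varepsilon^2P_X(I)+C\,\frac{\log|\mathcal A|+\Lambda^2}{n\sigma}.$$
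The choice of $\hat a$ then gives $T_n(\hat a,a^\star)\le B$. Taking $b=\hat a$ yields $\int_Iu^2dP_X\le16B$. The last assertion follows from the triangle inequality. □

The second lemma places the perturbations of section 6.3 in the model.

**Lemma 5.** *Suppose that, for all $v$ in the support of $V$ and all $|\mathbf j|+i\le\lceil\beta\rceil+1$,*
$$|\partial_x^{\mathbf j}\partial_z^iW_v|\le\bar A\,\sigma^{2-i}h^{-|\mathbf j|}\ \text{ on }\mathcal X\times\mathbb R,\qquad\text{where }\bar A\le\tfrac12\min(1,h^\beta/\sigma).\tag{21}$$
*Then there is a random $(\beta,C)$-Hölder function $G$, with $C$ depending only on $\beta$ and $d$, such that $G(x)$ has distribution $\nu_x^\xi$ for every $x$. If $W_v$ does not depend on $x$, then $G$ is affine.*

*Proof.* The map $z\mapsto z+\partial_zW_V(x,z)$ is an increasing diffeomorphism equal to the identity outside $[-2,2]$. Let $\zeta(x)$ be the preimage of $S$. Given $V$, its density is $\frac16(\mathbf 1_{[-3,3]}+\partial_z^2W_V(x,\cdot))$. Hence $G(x)=V\cdot x+\zeta(x)$ has distribution $\nu_x^\xi$, and the last assertion is clear.

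Write $\zeta(x)=S+\sigma f(x/h)$. Then
$$f(t)=-\Psi(t,f(t)),\qquad\text{where }\Psi(t,z)=\sigma^{-1}(\partial_zW_V)(ht,S+\sigma z).$$
By (21), all derivatives of $\Psi$ of order at most $\lceil\beta\rceil$ are bounded by $\bar A\le1/2$. Implicit differentiation bounds those of $f$ by $C\bar A$. Therefore
$$|\partial^{\mathbf j}(\zeta-S)|\le C\bar A\sigma h^{-|\mathbf j|}\le Ch^{\beta-|\mathbf j|},\qquad|\mathbf j|\le\lceil\beta\rceil .$$
Considering separately pairs of points at distance below and above $h$ gives the Hölder bound. □
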